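# Operator Neural Networks of Width One Simulate Boolean Circuits with Polynomial Depth and Precision

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yu, Becquey, Halikias, Mallory and Townsend showed that operator neural networks (NNs) of width five are universal once their inputs are truncated. We ask how much efficiency such narrow NNs lose when both layers and digits are counted. Up to polynomial factors they lose none, even at width one. If the activation function has a nondegenerate critical point, as GELU, SiLU, the sine and the square do, then one neuron per layer simulates any Boolean circuit acting on the truncated inputs. The depth and the number of bits are quadratic in the size of the circuit plus the cost of unpacking its inputs. For monotone activations such as tanh, the same holds at the optimal width two. We also show that truncating a single input can reduce the depth of a width-one NN exponentially.

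## 1. Introduction

An operator neural network (NN) approximates a map $G$ between function spaces from samples $u(x_1),\dots,u(x_m)$ and a query point $\mathbf y$ [3]. Higher accuracy needs more sensors, so even deep operator NNs ordinarily become wide. Yu et al. [13] avoided this by truncating the inputs and packing their digits into one register. They obtained universal approximation at width five for a large class of activation functions (Theorem 3.5 and Corollary 3.6 of [13]). The saving in width is paid for in layers and in digits, and neither cost is estimated there. This suggests a question: *which operators can a very narrow NN with truncated inputs approximate using polynomially many layers and digits?*

We show that they are exactly the operators that Boolean circuits of polynomial size can approximate, and that width one already suffices. In Section 2, we show that truncation is essential for this, even when there is only one input and nothing to pack.

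Section 3 contains the construction. The obstacle is that a smooth neuron acting on the leading digits of the register also distorts the other digits, and there is no second neuron to hold a copy. Shrinking those digits until the distortion is negligible multiplies the word length at each step, which leads to exponentially many digits. We use instead the classical fact that $z\mapsto z^2-2$ shifts the binary digits of $\theta$ exactly when $z=2\cos2\pi\theta$. Our main lemma perturbs $3k$ consecutive layers of this form so that they read one symbol and write to all later positions, while their distortions cancel to order $k$.

The closest quantitative result is that of Vardi, Yehudai and Shamir [12]. They simulate wide ReLU NNs on $\mathbb R^d$ with polynomial overhead at width $\max\{d+2,10\}$, and only their initial encoding needs a width that grows with $d$. Hernández and Zuazua [5] interpolate finite data with ReLU NNs of width two. Their depth is linear in the number of points, which here is typically exponential in $m$. Cai [2] reaches width one for univariate functions using specially chosen activations.

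Computing with the digits of a neuron goes back at least to Siegelmann and Sontag [11]. Bournez, Cohen and Wurm [1] prove Turing completeness for iterated NNs of width four, and treat smooth activations at width six. The single neuron of Magen, Joshi and Vardi [8] has many inputs and rereads its earlier outputs. In one-dimensional dynamics, Koiran and Moore [7] simulate Turing machines by an analytic map with exponential slowdown, and Rojas and Yampolsky [10] obtain Turing completeness from a special logistic parameter and an external observer. The idea of prescribing the future symbols of a chaotic orbit by small perturbations is due to Hayes, Grebogi and Ott [4].

All our NNs are multilayer perceptrons with an affine output layer and no skip connections. The *depth* is the number of hidden layers, and the *width* is the size of the largest one. As in [13], a NN *with truncated inputs* first replaces each input $a$ by $\lfloor10^\kappa a\rfloor$, and this step does not count towards the width. We take $\kappa\ge0$.

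**Definition 1.1.** A NN approximates a function within $\varepsilon$ *with $P$ bits* if the following hold.

1. Its weights and biases lie in $2^{-P}\mathbb Z\cap[-2^P,2^P]$.
2. For every input in the domain, and for arbitrary errors of size at most $2^{-P}$ added to the outputs of the hidden neurons, all hidden inputs and outputs lie in $[-2^P,2^P]$ and the final error is at most $\varepsilon$.

We call $\alpha$ a *curved point* of $\sigma$ if $\sigma$ is $C^3$ near $\alpha$ and $\sigma''(\alpha)\neq0$. It is a *nondegenerate critical point* if also $\sigma'(\alpha)=0$.

**Main Contributions.** We simulate Boolean circuits with polynomial depth and precision, at width one if $\sigma$ has a nondegenerate critical point and at width two if it has a curved point (Theorems 3.5 and 3.6). This characterizes the operators that width-one NNs approximate efficiently (Corollary 3.7). We also prove an exponential depth separation between width-one NNs with and without truncation (Theorem 2.1).

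## 2. Advantages of Truncation for Width-One Neural Networks

In [13], truncation serves to fit many inputs into one neuron. It also makes the low-order digits of that neuron known in advance, so that they can be used as working memory. The next theorem shows how much this is worth.

Write $\mathcal S\psi=\psi'''/\psi'-\frac32(\psi''/\psi')^2$ for the Schwarzian derivative. The hypotheses below hold for $z^2$, $\sin z$ and $e^{-z^2}$.

**Theorem 2.1.** *Let $\sigma\in C^3(\mathbb R)$ have a nondegenerate critical point and finitely many critical values, and suppose that $\mathcal S\sigma\le0$ wherever $\sigma'\ne0$. Let $q(y)=y^3+16y$ and $0<\varepsilon<1/2$.*

1. *A width-one $\sigma$-activated NN with truncated input and depth $O(\log^4(1/\varepsilon))$ approximates $q$ uniformly on $[0,1]$ within $\varepsilon$.*
2. *Without truncation, every width-one $\sigma$-activated NN $\psi$ with $\int_0^1|\psi-q|\le\varepsilon$ has depth $\Omega(\varepsilon^{-1/4})$, even with arbitrary real weights.*

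*Proof.* For the first statement, take $\kappa$ to be a sufficiently large multiple of $\lceil\log(1/\varepsilon)\rceil$. Schoolbook arithmetic computes $q(y)$ within $\varepsilon/2$ from $\lfloor10^\kappa y\rfloor$ using $O(\log^2(1/\varepsilon))$ gates. Apply Theorem 3.6 below to the constant operator $G(u)=q$, with no sensors.

For the second statement, we use a convexity property of negative Schwarzian maps familiar from [9]. Let $\psi$ have depth $L\geq1$, and let $\sigma$ have $\nu$ critical values. Let $E$ consist of $\psi(0)$, $\psi(1)$, and the final outputs that result when some hidden neuron outputs a critical value of $\sigma$. Then $|E|\le\nu L+2$. If $\psi(y)\notin E$, no weight vanishes and no hidden neuron is at a critical point. Hence $\psi'(y)\ne0$, and the chain rule
$$\mathcal S(\psi_1\circ\psi_2)=(\mathcal S\psi_1\circ\psi_2)(\psi_2')^2+\mathcal S\psi_2$$
gives $\mathcal S\psi(y)\le0$.

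The range $q([0,1])=[0,17]$ contains an interval $J=(t_0-2h,t_0+2h)$ that avoids $E$, with $4h=17/(\nu L+3)$. Each component of $[0,1]\cap\psi^{-1}(J)$ is mapped diffeomorphically onto $J$. The inverse $\gamma$ of this map satisfies $\mathcal S\gamma\ge0$. Thus $\gamma'''/\gamma'\ge0$, so $|\gamma'|$ is convex. It follows that the image under $\psi$ of Lebesgue measure on $[0,1]$ has a convex density $p=\sum_\gamma|\gamma'|$ on $J$.

Put $\lambda(t)=\max\{0,h-|t-t_0|\}$ and $\chi(t)=\lambda(t-h)-2\lambda(t)+\lambda(t+h)$. The function $\chi$ is $4$-Lipschitz and vanishes outside $J$, and
$$\int_0^1\chi(\psi(y))\,dy=\int\lambda(t)\big[p(t+h)-2p(t)+p(t-h)\big]dt\ge0.$$
For $q$, the corresponding density is $(q^{-1})'$. Its second derivative at $q(y)$ is
$$\frac{90y^2-96}{(3y^2+16)^5}\le-\frac6{19^5}.$$
Since $\int\lambda=h^2$, the same identity gives $\int_0^1\chi(q(y))\,dy\le-6h^4/19^5$. Therefore $4\varepsilon\ge6h^4/19^5$, which proves the claim. ∎

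## 3. Construction of the Width-One Operator Neural Network

We first rewrite a Boolean circuit as a program whose only nonlinear operation is reduction modulo three. We then build a block of layers that performs one such operation, and chain the blocks together. Our circuits consist of two-input NAND gates, and numbers are written in binary fixed-point (two's complement) form. Implied constants are absolute in Sections 3.1 and 3.2, and depend only on $\sigma$ in Theorems 3.5 and 3.6.

### 3.1. Residue Programs

**Definition 3.1.** Let $T\ge1$ be an integer, and let $X\subset\mathbb Z^d$ satisfy $\|\boldsymbol\xi\|_1\le2^T$ for all $\boldsymbol\xi\in X$. A *residue program of size $T$* on $X$ is a list of affine forms
$$A_i=a_i(\boldsymbol\xi)+\sum_{j<i}w_{ij}g_j,\qquad1\le i\le T+1,$$
whose coefficients and constant terms lie in $[-2^T,2^T]$. They are evaluated in order. For $i\le T$ and $\boldsymbol\xi\in X$, the value $A_i$ must be an integer, and $g_i=A_i\bmod3\in\{0,1,2\}$. The output is $Y(\boldsymbol\xi)=A_{T+1}$.

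**Lemma 3.2.** *Suppose that a circuit with $S$ gates maps each point of $X\subset(\mathbb Z\cap(-2^b,2^b))^d$ to a number in $2^{-b}\mathbb Z\cap(-2^b,2^b)$, where $b\geq1$. Then a residue program of size $O(S+db^2)$ computes the same function on $X$.*

*Proof.* The ternary digits of $\xi_i+2^b$ are obtained in $b+1$ steps:
$$g^{(l)}=\Big[3^{-l}\Big(\xi_i+2^b-\sum_{l'<l}3^{l'}g^{(l')}\Big)\Big]\bmod3,\qquad0\le l\le b.$$
For $a\in\{0,1,2\}$, one further step makes the indicators
$$[a=2]=\tfrac13\big(a+1-((a+1)\bmod3)\big),\qquad[a=1]=a-2[a=2]$$
available as affine functions of the residues. This turns ternary digits into bits. If $a$ is a sum of two bits, then $1-[a=2]$ is their NAND, so each gate costs one step.

Horner's rule recovers the binary expansion of each $\xi_i$ with $O(b^2)$ gates. We then run the given circuit and take the appropriate linear combination of its output bits. By induction, every bit is an affine function of the residues with coefficients in $[-2,2]$. All coefficients of the program are therefore $O(2^b)$, and $\|\boldsymbol\xi\|_1\le d2^b$. Padding with idle steps meets the bounds in Definition 3.1. ∎

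### 3.2. Reading and Writing with One Neuron

Put
$$\varphi(\theta)=2\cos2\pi\theta,\qquad f_\beta(z)=(1+\beta)^2z^2-2,\qquad p_g=\frac{1+3g}9\quad(g=0,1,2).$$
Subscripts $g$ are read modulo three. We have
$$f_0(\varphi(\theta))=\varphi(2\theta)=\varphi(-2\theta),\qquad-2p_g\equiv p_{g-1}\pmod1.\tag{1}$$
An angle near $p_g$ represents the symbol $g$. We want to translate such an angle by a prescribed amount $\tau_g$, with almost no distortion. To first order, the factor $1+\beta$ moves the angle $\theta$ by $\beta v(\theta)$, where
$$v(\theta)=\frac{\varphi(\theta)}{\varphi'(\theta)}=-\frac{\cot2\pi\theta}{2\pi}.$$

Fix $k\ge1$. A function analytic at $s=0$ defines an element of $\mathcal A=\mathbb R[s]/(s^k)$ through its Taylor polynomial. On $\mathcal A$, and on vectors $\boldsymbol\beta=(\beta_0,\dots,\beta_{3k-1})$, we use the norms
$$\Big\|\sum_{l<k}c_ls^l\Big\|=\sum_{l<k}8^{-l^2/2}|c_l|,\qquad\|\boldsymbol\beta\|_*=\max_j2^{j^2/6}|\beta_j|.$$
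The first is submultiplicative. Since $jl\le j^2/6+3l^2/2$, the two are related by
$$2^{jl}\,|\beta_j|\,\|s^l\|\le\|\boldsymbol\beta\|_*.\tag{2}$$
Give $\mathcal A^3$ the maximum of the three norms. The first-order effect of $3k$ perturbed layers is the linear map $D:\mathbb R^{3k}\to\mathcal A^3$ given by
$$(D\boldsymbol\beta)_g=\sum_{j<3k}\beta_j(-2)^{-j}\,v\big(p_{g-j}+(-2)^js\big).$$

**Lemma 3.3.** *The map $D$ is invertible, and $\|D^{-1}\|\le2^{O(k)}$.*

*Proof.* The two spaces have the same dimension, so it suffices to show that $\|D\boldsymbol\beta\|\le1$ implies $\|\boldsymbol\beta\|_*\le2^{O(k)}$. Let $y_{g,l}$ be the coefficient of $s^l$ in $(D\boldsymbol\beta)_g$, so that $|y_{g,l}|\le8^{l^2/2}$. Write $j=3i+c$ with $c\in\{0,1,2\}$, and set
$$\gamma_{i,c}=(-2)^{-j}\beta_j,\qquad\zeta_{c,l}=\sum_{i<k}\gamma_{i,c}(-8)^{il}.$$
Then
$$y_{g,l}=\sum_{c=0}^2\frac{v^{(l)}(p_{g-c})}{l!}\,(-2)^{cl}\zeta_{c,l}.\tag{3}$$

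We claim that, for every $l\ge0$,
$$\frac{|v^{(l)}(p_1)|-|v^{(l)}(p_0)|-|v^{(l)}(p_2)|}{l!}\ge\frac1{2\pi}.\tag{4}$$
For $l=0$, this follows from $|\cot\frac{8\pi}9|>2.7$, $|\cot\frac{2\pi}9|<1.2$ and $|\cot\frac{14\pi}9|<0.2$. For $l\ge1$, the partial fraction expansion of the cotangent gives
$$\frac{v^{(l)}(p_g)}{l!}=-\frac{(-2)^l9^{l+1}}{2\pi^2}\sum_{N\equiv2+6g\ (\mathrm{mod}\ 9)}N^{-l-1}.$$
The term $N=-1$ occurs for $g=1$. The other integers in the three sums have distinct absolute values, all at least two. Their terms therefore have total absolute value at most $\pi^2/6-1<2/3$, and (4) follows.

By (4), the $3\times3$ circulant matrix in (3) is diagonally dominant after a permutation of its columns. Its inverse has $\ell^\infty$ operator norm at most $2\pi$, so
$$|\zeta_{c,l}|\le2\pi\,8^{l^2/2}.$$

It remains to invert a Vandermonde matrix. Let $\sum_l\ell_{i,l}x^l$ be the $i$th Lagrange polynomial for the nodes $(-8)^i$, $0\le i<k$. Then $\gamma_{i,c}=\sum_l\ell_{i,l}\zeta_{c,l}$. The numerator of $\ell_{i,l}$ is a sum of at most $2^k$ products of $k-1-l$ distinct nodes. In the denominator, $|(-8)^i-(-8)^{i'}|\ge\frac128^{\max(i,i')}$ for $i'\ne i$. Hence
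$$|\ell_{i,l}|\le4^k\,\frac{8^{(l+1)+\dots+(k-1)}}{8^{i^2+(i+1)+\dots+(k-1)}}=4^k\,8^{(i-i^2-l-l^2)/2}.$$
It follows that $|\gamma_{i,c}|\le2^{O(k)}8^{-i^2/2}$. Finally, $2^j2^{j^2/6}\le2^{O(k)}8^{i^2/2}$, so $\|\boldsymbol\beta\|_*\le2^{O(k)}$. ∎

The first-order solution is not enough, because its second-order error would overwrite digits that are needed later. The next lemma solves the nonlinear problem.

**Lemma 3.4.** *There is an absolute constant $C_1\geq1$ with the following property. Let $k\ge1$, $\rho=2^{-C_1k}$ and $\tau_0,\tau_1,\tau_2\in[-\rho,\rho]$. Then there are $\beta_0,\dots,\beta_{3k-1}\in[-1,1]$ such that, for every $g$ and every $s\in[-\rho,\rho]$,*
$$f_{\beta_{3k-1}}\circ\dots\circ f_{\beta_0}\big(\varphi(p_g+s)\big)=\varphi\big(8^k(p_g+s+\tau_g+e)\big)$$
*for some real $e$ with $|e|\le(|s|/\rho)^k$. All intermediate values of this composition lie in $[-2,2]$.*

*Proof.* Since $\varphi'(p_g)\neq0$, the implicit function theorem gives holomorphic functions $h_g$ near $(0,0)$, real for real arguments, such that
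$$\varphi\big(p_g+t+h_g(t,\beta)\big)=(1+\beta)\varphi(p_g+t),\qquad h_g(t,0)=0.$$
Differentiation gives $\partial_\beta h_g(t,0)=v(p_g+t)$. For an absolute constant $C_0\ge1$, we can write
$$h_g(t,\beta)=\sum_{l\ge0,\ \nu\ge1}c^g_{l,\nu}t^l\beta^\nu,\qquad|c^g_{l,\nu}|\le C_0^{l+\nu}.$$
In particular, $|h_g(t,\beta)|\le4C_0|\beta|$ when $|t|,|\beta|\le1/(2C_0)$.

Let $r=8^{-k}/(4C_0)$, and assume that $\|\boldsymbol\beta\|_*\le r/(8C_0)$. For a fixed $g$, define $\omega_0=0$ and
$$\omega_{j+1}(s)=\omega_j(s)+(-2)^{-j}h_{g-j}\big((-2)^j(s+\omega_j(s)),\beta_j\big).\tag{5}$$
By induction, each $\omega_j$ is holomorphic on the complex disk $|s|\le r$, where
$$|\omega_j(s)|\le4C_0\|\boldsymbol\beta\|_*\sum_{j'<j}2^{-j'}\le r.$$
By (1), the first $j$ maps send $\varphi(p_g+s)$ to $\varphi\big((-2)^j(p_g+s+\omega_j(s))\big)$. For real $s$, this value lies in $[-2,2]$.

We now estimate (5) in $\mathcal A$. The binomial theorem gives
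$$\omega_{j+1}-\omega_j=(-2)^{-j}\sum_{l,\mu\ge0,\ \nu\ge1}c^{g-j}_{l+\mu,\nu}\binom{l+\mu}l(-2)^{j(l+\mu)}s^l\omega_j^\mu\beta_j^\nu.$$
This series converges uniformly on the disk, so we may take Taylor polynomials term by term and discard the terms with $l\ge k$. By (2), the term indexed by $(l,\mu,\nu)$ has norm at most
$$(2C_0)^l\Big(\frac{\|\omega_j\|}{2r}\Big)^\mu\big(C_0\|\boldsymbol\beta\|_*\big)^\nu.$$
The terms with $(\mu,\nu)=(0,1)$ add up to the $j$th summand of $(D\boldsymbol\beta)_g$. If $\|\omega_j\|\le r$, the sum of all terms has norm at most $2^{O(k)}\|\boldsymbol\beta\|_*$. The sum of those with $(\mu,\nu)\ne(0,1)$ has norm at most $2^{O(k)}\|\boldsymbol\beta\|_*(\|\omega_j\|+\|\boldsymbol\beta\|_*)$.

Let $U(\boldsymbol\beta)\in\mathcal A^3$ consist of $\omega_{3k}$ for the three values of $g$. Choose $\Lambda=2^{Ck}$ with $C$ a sufficiently large absolute constant, so that in particular $\Lambda\ge8C_0/r$ and, by Lemma 3.3, $\|D^{-1}\|\le\Lambda$. For $\|\boldsymbol\beta\|_*\le1/\Lambda$, induction on $j$ gives $\|\omega_j\|\le2^{O(k)}\|\boldsymbol\beta\|_*\le r$. Summing over $j$ then gives
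$$\|U(\boldsymbol\beta)-D\boldsymbol\beta\|\le\Lambda\|\boldsymbol\beta\|_*^2.$$

Put $\delta=1/(2\Lambda^2)$, and choose $C_1$ so that $\rho\le\min\{r,\delta/(2\Lambda)\}$. Regard $\boldsymbol\tau=(\tau_0,\tau_1,\tau_2)$ as a triple of constants in $\mathcal A^3$. The continuous map
$$\boldsymbol\beta\mapsto D^{-1}\big(\boldsymbol\tau-U(\boldsymbol\beta)+D\boldsymbol\beta\big)$$
sends the ball $\|\boldsymbol\beta\|_*\le\delta$ into itself, since $\Lambda\rho+\Lambda^2\delta^2\le\delta$. By Brouwer's theorem it has a fixed point, at which $U(\boldsymbol\beta)=\boldsymbol\tau$.

For this $\boldsymbol\beta$, the function $e=\omega_{3k}-\tau_g$ vanishes to order $k$ at zero and is bounded by $2r\le1$ on $|s|\le r$. The Schwarz lemma gives $|e(s)|\le(|s|/r)^k\le(|s|/\rho)^k$. Since $\varphi$ is even, we may replace $(-2)^{3k}$ by $8^k$. ∎

### 3.3. Running a Residue Program

We store the partial sums of all the forms $A_i$ in successive groups of digits of one angle. Each block of layers reads the first sum modulo three, updates the others, and shifts the first sum away.

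**Theorem 3.5.** *Let $\sigma$ have a nondegenerate critical point (resp. a curved point). If a residue program of size $T$ computes $Y$ on $X$, then a $\sigma$-activated NN of width one (resp. two) and depth $O(T^2)$ approximates $Y$ on $X$ within $2^{-T}$ with $O(T^2)$ bits.*

*Proof.* Set $k=10T+10$ and $H=2^{4T}$, and let $\rho$ be as in Lemma 3.4. Let $M$ be the least multiple of six that is at least $\max\{3k,\,8T+2C_1k\}$, and put $Q=2^M$. Then
$$M=O(T),\qquad Q\equiv1\pmod9,\qquad H/Q\le\rho\,Q^{-1/2}.\tag{6}$$
Divide the last form of the program by $Q$, so that from now on $A_{T+1}=Y/Q$.

*The register.* For $1\le t\le i\le T+1$, define
$$R_{i,t}=a_i(\boldsymbol\xi)+\sum_{j<t}w_{ij}g_j,\qquad\theta_t=(1-Q^{-1})\sum_{i=t}^{T+1}Q^{t-i}\,\frac{1+3R_{i,t}}9.$$
We have $R_{t,t}=A_t$, and $|R_{i,t}|$ and $|Y|$ are at most $2^T(1+2^T+2T)\le H$. For $t\le T$, define
$$s_t=\theta_t-\frac{1+3A_t}9,\qquad\tau_{t,g}=(1-Q^{-1})\,\frac g3\sum_{i>t}Q^{t-i}w_{it}.$$
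The numbers $\tau_{t,g}$ do not depend on the input. Summing geometric series gives $|s_t|,|\tau_{t,g}|\le H/Q$. Moreover, $\theta_t\equiv p_{g_t}+s_t\pmod1$, and (6) gives
$$Q(\theta_t+\tau_{t,g_t})=\frac{Q-1}9(1+3A_t)+\theta_{t+1}\equiv\theta_{t+1}\pmod1.\tag{7}$$

*One step.* Block $t$ consists of the $3k$ maps that Lemma 3.4 provides for $(\tau_{t,0},\tau_{t,1},\tau_{t,2})$, followed by $M-3k$ copies of $f_0$. By (6) and (7), it sends $\varphi(\theta_t)$ to $\varphi(\theta_{t+1}+Qe)$ with $|e|\le Q^{-k/2}$. This is within
$$\Delta=4\pi Q^{1-k/2}=4\pi Q^{-5T-4}$$
of $\varphi(\theta_{t+1})$. All intermediate values lie in $[-2,2]$.

*The input.* Let $N=Mk$. The number $z_0=-4\pi2^{-N}\theta_1$ is an affine function of $\boldsymbol\xi$. It lies in $[-2,2]$, because $|\theta_1|\le H$. Since $\varphi(\frac14+s)=-2\sin2\pi s$,
$$\big|z_0-\varphi(\tfrac14+2^{-N}\theta_1)\big|\le100H^38^{-N}.$$
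The map $f_0$ preserves $[-2,2]$ and is $4$-Lipschitz there. By (1), $N$ copies of $f_0$ therefore send $z_0$ to within $100H^32^{-N}\le\Delta$ of $\varphi(2^{N-2}+\theta_1)=\varphi(\theta_1)$.

*Accumulated error.* Follow these $N$ maps by blocks $1,\dots,T$. The resulting chain has length $L=M(k+T)=O(T^2)$. Denote its values by $z_0,\dots,z_L$. Every $f_\beta$ with $|\beta|\le1$ is $32$-Lipschitz on $[-3,3]$. Thus a block magnifies an incoming error by at most $Q^5$, as long as the magnified error is at most one. By induction, all errors are bounded by $(T+1)Q^{5T}\Delta\le Q^{-3}$. In particular,
$$|z_j|\le2+Q^{-3},\qquad|z_L-\varphi(\theta_{T+1})|\le Q^{-3}.$$

*The output.* Put $\theta_*=(1-Q^{-1})/9$. Then $\theta_{T+1}=\theta_*+(1-Q^{-1})Y/(3Q)$ and $|\varphi'(\theta_*)|>6$. The affine map
$$z\mapsto\frac{3Q\,(z-\varphi(\theta_*))}{(1-Q^{-1})\,\varphi'(\theta_*)}$$
has slope at most $Q$ in absolute value. By Taylor's theorem and $|\varphi''|\le8\pi^2$, it sends $z_L$ to within $5H^2/Q+Q^{-2}\le2^{-T-1}$ of $Y$.

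*The activation function.* We replace squares by difference quotients, as in [6]. For $|t|\le6$ and small $\eta>0$,
$$t^2=\frac{2\sigma(\alpha+\eta t)-2\sigma(\alpha)}{\eta^2\sigma''(\alpha)}+O(\eta)$$
at a nondegenerate critical point $\alpha$, and
$$t^2=\frac{\sigma(\alpha+\eta t)+\sigma(\alpha-\eta t)-2\sigma(\alpha)}{\eta^2\sigma''(\alpha)}+O(\eta)$$
at any curved point. Substitute the relevant quotient into each $f_\beta$, with $t=(1+\beta)z$, and merge consecutive affine maps. This gives a NN of width one (resp. two) and depth $L$. Its parameters have size $O(Q\eta^{-2})$.

*The precision.* Round the parameters to $2^{-P}\mathbb Z$, and allow errors as in Definition 1.1. Let $\hat z_0=z_0$. For $j\geq1$, let $\hat z_j$ be the difference quotient formed from the actual outputs of layer $j$, minus two. Suppose that these outputs are $O(1)$ and $|\hat z_j|\le3$. The inputs of the next layer then differ from $\alpha\pm\eta(1+\beta)\hat z_j$ by $O(2^{T-P})$. For the first layer, the same bound follows from $\|\boldsymbol\xi\|_1\le2^T$. Since $\sigma$ is Lipschitz near $\alpha$, the next outputs are again $O(1)$, and
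$$\hat z_{j+1}=f_\beta(\hat z_j)+O\big(\eta+2^{T-P}\eta^{-2}\big).$$

Choose $\eta=c\,2^{-6L}Q^{-3}$, with $c>0$ small in terms of $\sigma$, and choose $P=O(L)$ with $2^{T-P}\le\eta^3$. By induction,
$$|\hat z_j-z_j|\le L\,32^L\,O(\eta)\le Q^{-3},$$
which also keeps $|\hat z_j|\le3$. The final output changes by at most $Q^{-2}+O(2^{-P})\le2^{-T-1}$. All parameters and hidden values are bounded by $2^P$, as required. ∎

### 3.4. Efficient Approximation of Operators

We use the setting of [13]. Let $\mathbb K_1$ be a compact subset of a Banach space, let $\mathbb V\subset\mathcal C(\mathbb K_1)$ and $\mathbb K_2\subset\mathbb R^n$ be compact, and let $G:\mathbb V\to\mathcal C(\mathbb K_2)$ be continuous. Given $\kappa$ and sensors $x_1,\dots,x_m\in\mathbb K_1$, the truncated input is
$$\boldsymbol\xi(u,\mathbf y)=\big\lfloor10^\kappa\,(u(x_1),\dots,u(x_m),\mathbf y)\big\rfloor\in\mathbb Z^{m+n}.$$

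**Theorem 3.6.** *Let $\sigma$ have a nondegenerate critical point (resp. a curved point). Let $b\geq1$ be an integer such that $2^{-b}\le\varepsilon$ and all entries of $\boldsymbol\xi(u,\mathbf y)$ lie in $(-2^b,2^b)$. Suppose that, for all $u\in\mathbb V$ and $\mathbf y\in\mathbb K_2$, a fixed circuit with $S$ gates computes from $\boldsymbol\xi(u,\mathbf y)$ a number in $2^{-b}\mathbb Z\cap(-2^b,2^b)$ within $\varepsilon$ of $G(u)(\mathbf y)$.*

*Then there is a $\sigma$-activated NN $F$ with truncated inputs, of width one (resp. two), such that*
$$|G(u)(\mathbf y)-F(u(x_1),\dots,u(x_m),\mathbf y)|\le2\varepsilon,\qquad u\in\mathbb V,\ \mathbf y\in\mathbb K_2.$$
*Its depth and its number of bits are both $O\big((S+(m+n)b^2)^2\big)$.*

*Proof.* Let $X$ be the set of all vectors $\boldsymbol\xi(u,\mathbf y)$. Lemma 3.2 turns the circuit into a residue program on $X$ of size $T=O(S+(m+n)b^2)$, and we may assume that $T\ge b$. Theorem 3.5 approximates its output within $2^{-T}\le\varepsilon$. ∎

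The width-one case includes GELU, SiLU, and all the polynomials for which Corollary 3.6 of [13] gives width five. The width-two case includes tanh, the sigmoid, softplus and ELU. For these four, width two is optimal, since a width-one NN with a monotone activation is monotone in each input.

For the converse, $\sigma$ must itself be cheap to evaluate. Call $\sigma$ *efficiently computable* if a circuit of size $P^{O(1)}$ maps each $t\in2^{-2P}\mathbb Z$ with $|t|,|\sigma(t)|\le2^P$ to a point of $2^{-P}\mathbb Z$ within $2^{-P}$ of $\sigma(t)$. GELU, SiLU, the sine and the square have this property.

Fix a function $B(\varepsilon)\ge2+\log_2(1/\varepsilon)$ on $(0,1)$, and call a quantity *polynomial* if it is at most $B(\varepsilon)^{O(1)}$.

**Corollary 3.7.** *Let $\sigma$ be efficiently computable and have a nondegenerate critical point. Consider uniform approximation of $G$ within $O(\varepsilon)$ from truncated inputs, with $m$ and $\kappa$ polynomial. If one of the following models achieves it for all $\varepsilon$, then all three do:*

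1. *Boolean circuits of polynomial size and output length;*
2. *$\sigma$-activated NNs of polynomial width and depth, with polynomially many bits;*
3. *$\sigma$-activated NNs of width one and polynomial depth, with polynomially many bits.*

*Proof.* Since $\mathbb V$ and $\mathbb K_2$ are bounded, we can take $b$ polynomial in Theorem 3.6. Thus 1 implies 3, and clearly 3 implies 2. Given 2, evaluate each affine map exactly in fixed-point arithmetic, and evaluate each activation within $2^{-P}$. This is a circuit of polynomial size. Its error is $O(\varepsilon)$ by Definition 1.1, so 2 implies 1. ∎

On Boolean inputs, the same argument shows that width-one NNs of polynomial depth and precision compute exactly the class P/poly.

As an example, let $\mathbb V$ consist of the $1$-Lipschitz functions from $[0,1]$ to $[-1,1]$, and let
$$G(u)(y)=\int_0^yu(x)^2\,dx,\qquad y\in[0,1].$$
A Riemann sum gives $m=O(1/\varepsilon)$, $b=O(\log(1/\varepsilon))$ and $S=O(mb^2)$. Hence a width-one GELU NN achieves error $\varepsilon$ with $O(\varepsilon^{-2}\log^4(1/\varepsilon))$ layers and bits, although it has exponentially many possible truncated inputs.

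A power of $1/\varepsilon$ is unavoidable in the number of bits here. As $u$ varies, the input of the first hidden neuron at $y=0$ takes at most $2^{2P+1}+1$ values, and this value determines the output for every $y$. On the other hand, $G(\mathbb V)$ contains $2^{\Omega(\varepsilon^{-1/2})}$ functions at mutual distances greater than $2\varepsilon$. To see this, let $u^2-\frac12$ be a mean-zero zigzag with slopes $\pm1$ and freely chosen sign on each of $\Omega(\varepsilon^{-1/2})$ disjoint intervals of length $5\sqrt\varepsilon$. Therefore $P=\Omega(\varepsilon^{-1/2})$.

## 4. Conclusion

Once the inputs are truncated, a chain of single neurons with a nondegenerate critical point approximates operators as efficiently as any Boolean circuit, up to polynomial factors in depth and precision (Theorem 3.6 and Corollary 3.7). Without truncation this can fail already for a cubic polynomial in one variable (Theorem 2.1). These results concern the existence of weights and make no claim about training. We do not know whether the quadratic overhead in Theorem 3.5 is necessary at polynomial precision. We also leave open the width-one case for activations such as $z^4$, whose extrema are all degenerate.

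## References

[1] O. Bournez, J. Cohen, and A. Wurm, *Iterated narrow networks: Turing completeness at width 4 on convex input spaces and the complexity of verification*, arXiv:2611.02840, 2026.

[2] Y. Cai, *Achieve the minimum width of neural networks for universal approximation*, ICLR, 2023.

[3] T. Chen and H. Chen, *Universal approximation to nonlinear operators by neural networks with arbitrary activation functions and its application to dynamical systems*, IEEE Trans. Neural Networks, 6 (1995), pp. 911–917.

[4] S. Hayes, C. Grebogi, and E. Ott, *Communicating with chaos*, Phys. Rev. Lett., 70 (1993), pp. 3031–3034.

[5] M. Hernández and E. Zuazua, *Constructive universal approximation and finite sample memorization by narrow deep ReLU networks*, arXiv:2409.06555, 2024.

[6] P. Kidger and T. Lyons, *Universal approximation with deep narrow networks*, COLT, 2020.

[7] P. Koiran and C. Moore, *Closed-form analytic maps in one and two dimensions can simulate universal Turing machines*, Theoret. Comput. Sci., 210 (1999), pp. 217–223.

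[8] R. Magen, N. Joshi, and G. Vardi, *The surprising expressivity of a single neuron with autoregressive chain-of-thought*, arXiv:2610.17283, 2026.

[9] M. Misiurewicz, *Absolutely continuous measures for certain maps of an interval*, Publ. Math. IHÉS, 53 (1981), pp. 17–51.

[10] C. Rojas and M. Yampolsky, *The computational capacity of the logistic family*, arXiv:2611.03028, 2026.

[11] H. T. Siegelmann and E. D. Sontag, *Analog computation via neural networks*, Theoret. Comput. Sci., 131 (1994), pp. 331–360.

[12] G. Vardi, G. Yehudai, and O. Shamir, *Width is less important than depth in ReLU neural networks*, COLT, 2022.

[13] A. Yu, C. Becquey, D. Halikias, M. E. Mallory, and A. Townsend, *Arbitrary-depth universal approximation theorems for operator neural networks*, arXiv:2109.11354, 2021.
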